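\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}

\def\A{\mathcal A}
\def\B{\mathcal B}
\def\C{\mathcal C}
\def\D{\mathcal D}
\def\E{\mathcal E}
\def\F{\mathcal F}
\def\I{\mathcal I}
\def\J{\mathcal J}
\def\K{\mathcal K}
\def\P{\mathcal P}
\def\R{\mathcal R}
\def\T{\mathcal T}
\def\U{\mathcal U}
\def\FF{\mathbb F}
\def\EE{\mathbb E}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newtheorem{Remark}{\textbf{Remark}}
\newtheorem{Example}{\textbf{Example}}

\title{Distributed Index Coding with Composite Messages Computed by the Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed index coding, sources that each store some of $N$ messages serve receivers with side information over a multiple access channel. Sadeghi's composite-coding inner bound uses only composite messages that one source can form by itself. We extend it to composite messages whose parts are added by the channel. On the binary adder channel, a new signalling scheme then multiplies the rates of centralized composite coding by $(1-o(1))(\log\tau+\frac12\log\frac1\rho)$. Here the parts of each composite message are held by disjoint teams of $\tau$ sources, and no source handles a total composite rate above $\rho$, where $\rho\to0$. This factor is asymptotically best possible. For perfect side information graphs with independence number $\alpha\to\infty$, with $r$ copies of each message and at most $\alpha^{o(1)}$ messages per source, it gives the symmetric capacity $(1+o(1))\log(r^2\alpha)/(2\alpha)$. When each message has a single source of its own, we determine the adder channel capacity region of every perfect graph within a factor $O(\log\log N)$. For that storage we also improve the earlier symmetric rate by a factor $\Omega(\log N)$ for almost all side information patterns.
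\end{abstract}

\section{Introduction}
An index code saves transmissions by mixing messages. If the messages are stored at different sources, it may be that no source can form the required mixture. Sadeghi \cite{sadeghi} studied this situation for sources sharing a multiple access channel (MAC), with the binary adder channel as the main example. Her inner bound adapts composite coding \cite{abksw} by keeping the composite messages that some source can compute. She also observed that \emph{striping} every message over all sources multiplies the centralized rates by the sum capacity of a symmetric MAC. This leaves two questions.
\begin{itemize}
\item Can composite messages that no source holds be used, without giving up the large sum capacity of the MAC?
\item When does doing so attain capacity?
\end{itemize}

Theorem~\ref{th:general} is an inner bound for every MAC in which composite messages may be split among sources. It contains the main theorem of \cite{sadeghi}, read with one input distribution for all receivers. Our main result, Theorem~\ref{th:adder}, evaluates the new bound on the binary adder channel. It shows that centralized composite-coding rates are multiplied by an unbounded factor when each source takes part in only a small share of the composite messages. A converse shows that the factor is asymptotically sharp.

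This determines the asymptotic symmetric capacity of the adder channel for a class of problems that includes all perfect graphs of growing independence number, provided that the messages are equally replicated and each source stores few of them (Corollary~\ref{cor:sym}). If each message has a single source of its own, we obtain the whole region of a perfect graph within a factor $O(\log\log N)$ (Corollary~\ref{cor:region}). For this storage, the bound of \cite{sadeghi} loses a factor $\Omega(\log N)$ on some perfect graphs and on almost all directed graphs, even with time sharing (Example~\ref{ex:cliques} and Corollary~\ref{cor:random}).

Three lines of earlier work are close to ours. Firstly, distributed composite coding was strengthened in \cite{sak,loj,lsak}. Those papers assume orthogonal links, on which nothing is added by the channel, and their composite messages are again formed within single sources. Remark~\ref{rem:contains} relates their bound to ours.

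Secondly, the use of a common linear code to decode a sum is due to K\"orner and Marton \cite{km} and, for MACs, to Nazer and Gastpar \cite{ng}; see also \cite{pp}. Jafar \cite{jafar} showed that separate transmitters can run a linear index code over an additive channel. Theorem~\ref{th:general} combines these ideas with composite coding by standard arguments. However, operating the binary adder channel as one finite field adder yields at most one bit per channel use, since each source has a binary input. The gain of the MAC is then lost.

Thirdly, coin weighing designs and adder channel codes \cite{lindstrom,cm,cw,bshouty} carry about $\frac12\log K$ bits per channel use from $K$ users. Our use of the Walsh--Hadamard transform follows the Fourier approach of Bshouty \cite{bshouty}. These codes identify every user, and proceed by subtracting the users already found. We need to recover sums over arbitrarily large groups whose members cannot be identified. The key new ingredient, Lemma~\ref{lem:slots}, separates the groups by a single linear map at the same asymptotic rate. Its use of an error correcting code is similar in spirit to the induced matching construction of \cite{ams}.

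\section{Problem Formulation and Background}
We use the model of \cite{sadeghi}. The messages $M_j\in[1:2^{nR_j}]$, $j\in[1:N]$, are independent and uniform. Source $k\in[1:K]$ stores $M_{\T_k}$ and maps it to a channel input $x_k^n$. Every message is stored somewhere. All receivers observe the output $y^n$ of a discrete memoryless MAC, which need not be deterministic. Receiver $j$ knows $M_{\A_j}$, where $j\notin\A_j$, and wants $M_j$. The capacity region $\C$ is the closure of the set of tuples $R=(R_1,\dots,R_N)$ achievable with vanishing average error probability. It is convex by time sharing. The symmetric capacity $C_{\rm sym}$ is the largest $x$ with $(x,\dots,x)\in\C$.

Logarithms are binary, and $R(\I)=\sum_{i\in\I}R_i$. We write $\P'$ for the family of nonempty sets contained in some $\T_k$. Storage is \emph{separate} if $K=N$ and $\T_k=\{k\}$.

The \emph{binary adder channel} has $x_k\in\{0,1\}$ and $y=\sum_kx_k$, with addition over the integers. Its sum capacity with $\kappa$ independent users is the entropy $H_\kappa=\frac12\log\kappa+O(1)$ of the binomial distribution with parameters $(\kappa,\frac12)$ \cite{cw,so}.

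A set $\J$ of messages is a \emph{clique} if $\J\setminus\{j\}\subseteq\A_j$ for all $j\in\J$. A set $\I$ is \emph{acyclic} if it can be ordered so that each $j\in\I$ comes after all of $\A_j\cap\I$. Let $\alpha$ be the largest size of an acyclic set. Symmetric side information is described by an undirected graph, whose acyclic sets are its independent sets.

\subsection{Centralized Index Coding}
Composite coding maps $M_\J$ to a composite message of rate $S_\J\ge0$, for each nonempty $\J\subseteq[1:N]$. Receiver $j$ chooses a decoding set $\K_j$ with $j\in\K_j\subseteq[1:N]\setminus\A_j$. We call $(R,S)$ \emph{centrally feasible} if, for some such choice and every $j$,
\begin{align}
R(\I)&\le\sum_{\J\subseteq\K_j\cup\A_j:\,\J\cap\I\ne\emptyset}S_\J
\quad\text{for all }\I\subseteq\K_j,\label{eq:c1}\\
&\sum_{\J\not\subseteq\A_j}S_\J\le1.\label{eq:c2}
\end{align}
By \cite{abksw}, $R$ then belongs to the capacity region $\C_{\rm cent}$ of a single source that stores all messages and has a unit capacity link.

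\subsection{Distributed Composite Coding}
The bound of \cite[Theorem~2]{sadeghi} keeps \eqref{eq:c1}, sets $S_\J=0$ for $\J\notin\P'$, and replaces \eqref{eq:c2} by MAC constraints. Receiver $j$ imposes one constraint for each family of composite messages in use that has a member meeting $\K_j$. Once the members contained in $\A_j$ are discarded, the sum rate of the family must be allowed by the MAC capacity region.

We read these constraints with one input distribution for all receivers, as is done in \cite[Example~6]{sadeghi}.\footnote{This is necessary. For $y=x_1x_2$ with binary inputs, separate storage, $\A_1=\{2\}$ and $\A_2=\{1\}$, a different distribution for each receiver would give the unachievable pair $(1,1)$. Inequality \eqref{eq:old} holds under either reading.} Let $\R_0$ be the convex hull of the resulting region.

On the adder channel with separate storage, $\P'$ consists of singletons and \eqref{eq:c1} gives $R_i\le S_{\{i\}}$. Hence every point of $\R_0$ is a convex combination of tuples that satisfy
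\begin{equation}\label{eq:old}
R_j\le1,\quad \sum_{i\notin\A_j}R_i\le H_{N-|\A_j|}\quad\text{whenever }R_j>0.
\end{equation}

\section{A Larger Achievable Rate Region for Distributed Index Coding}

\subsection{Split Composite Messages}
A \emph{split composite} is a nonempty family $e$ of pairwise disjoint members of $\P'$, called its parts. Let $\J_e$ be the union of the parts, and let $\E$ be the set of all split composites. Every nonempty set of messages has the form $\J_e$. The composite messages of \cite{sadeghi} are those with one part.

Fix a prime $p$, a finite vector space $\U$ over $\FF_p$, and a random variable $Q$ with a finite alphabet. Let $U_{e,P}$, for $e\in\E$ and $P\in e$, be independent, uniform on $\U$, and independent of $Q$. Choose arbitrary functions $x_k$ and set
\[
X_k=x_k\big(Q,(U_{e,P})_{P\subseteq\T_k}\big),\qquad U_e=\sum_{P\in e}U_{e,P}.
\]
Let $Y$ be the channel output. The variables known to receiver $j$ are $Z_j=(Q,(U_{e,P})_{P\subseteq\A_j})$.

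Besides $\K_j$, receiver $j$ chooses a family $\D_j\subseteq\{e:\J_e\not\subseteq\A_j\}$ whose codebooks it will search. It needs to recover only the members of
\[
\D_j^*=\{e\in\D_j:\J_e\subseteq\K_j\cup\A_j\}.
\]
For $\F\subseteq\E$ write $U_\F=(U_e)_{e\in\F}$.

\begin{Theorem}[Split Composite-Coding Inner Bound]\label{th:general}
For any MAC and any storage, $R\in\C$ if there are choices as above and rates $S_e\ge0$ such that, for every $j$,
\begin{align}
R(\I)&\le\sum_{e\in\D_j^*:\,\J_e\cap\I\ne\emptyset}S_e,\label{eq:g1}\\
\sum_{e\in\F}S_e&\le I(U_\F;Y\mid U_{\D_j\setminus\F},Z_j)\label{eq:g2}
\end{align}
for all $\I\subseteq\K_j$ and all $\F\subseteq\D_j$ that meet $\D_j^*$.
\end{Theorem}

\begin{proof}
Fix a small $\delta>0$ and put
\[
b_i=\Big\lfloor\frac{n(1-2\delta)R_i}{\log p}\Big\rfloor,\qquad
\ell_e=\Big\lfloor\frac{n(1-\delta)S_e}{\log p}\Big\rfloor.
\]
Take $M_i\in\FF_p^{b_i}$. Independently draw an i.i.d.\ sequence $Q^n$, uniform linear maps $F_{e,i}:\FF_p^{b_i}\to\FF_p^{\ell_e}$ and $G_e:\FF_p^{\ell_e}\to\U^n$, and uniform dithers $D_{e,P}\in\U^n$. Define
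\[
U_{e,P}^n=G_e\sum_{i\in P}F_{e,i}M_i+D_{e,P}.
\]
Source $k$ computes these sequences for $P\subseteq\T_k$ and applies $x_k$ symbol by symbol. Their sum over $P\in e$ is $u_e^n(W_e)$, where
\[
W_e=\sum_{i\in\J_e}F_{e,i}M_i,\qquad u_e^n(w)=G_ew+\sum_{P\in e}D_{e,P}.
\]
Because of the dithers, $(Q^n,(U^n_{e,P}),Y^n)$ is i.i.d.\ with the intended distribution. It is also independent of the messages and of all the linear maps.

Receiver $j$ first picks any $(w_e)_{e\in\D_j}$ whose codewords $u_e^n(w_e)$ are jointly typical with $(Y^n,Z_j^n)$. The true tuple qualifies with probability tending to one. Consider a tuple that is wrong exactly on $\F$, where $\F$ meets $\D_j^*$. The vectors $G_e(w_e-W_e)$, $e\in\F$, are independent, uniform, and independent of the true sequences. By the joint typicality lemma \cite{egk}, the tuple qualifies with probability at most $2^{-n(\iota-\delta')}$. Here $\iota$ is the right side of \eqref{eq:g2}, and $\delta'>0$ can be made arbitrarily small. There are at most $2^{n(1-\delta)\sum_\F S_e}$ such tuples, and none if $\sum_\F S_e=0$. So all $W_e$ with $e\in\D_j^*$ are recovered with probability tending to one.

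The receiver then solves these linear equations for $M_{\K_j}$, using $M_{\A_j}$. At most $p^{\sum_{i\in\I}b_i}$ candidates are wrong exactly on a given nonempty $\I\subseteq\K_j$, and none if $R(\I)=0$. Each satisfies the true equations with probability $p^{-\sum\ell_e}$, where $e$ ranges as in \eqref{eq:g1}. By \eqref{eq:g1}, the union bound tends to zero. Fixing a good realization of the code and letting $\delta\to0$ completes the proof.
\end{proof}

\begin{Remark}\label{rem:contains}
Use only one-part composites, and let $\D_j$ contain all those unknown to receiver $j$. Then \eqref{eq:g2} consists of the inequalities in Han's description of the capacity region of a MAC with common messages \cite{han}. Uniformity of the auxiliary variables is no restriction, because any distribution can be approximated by a function of a uniform variable. Thus Theorem~\ref{th:general} implies \cite[Theorem~2]{sadeghi}.

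For orthogonal links of integer capacities $C_k$, take $\U=\prod_k\FF_2^{C_k}$ and let $X_k$ be the $k$th component of $\sum_{\emptyset\ne\J\subseteq\T_k}U_{\{\J\}}$. Let $\D_j$ consist of the unknown one-part composites held by some source in a group chosen by receiver $j$. The right side of \eqref{eq:g2} is at least the total capacity of the sources in that group that hold a member of $\F$. This recovers \cite[Theorem~1]{lsak}.
\end{Remark}

\subsection{Parallel Adders Inside the Binary Adder Channel}
To exploit Theorem~\ref{th:general}, we need a way to compute many sums at once. For a real vector $x$ indexed by $\FF_2^m$, let $\hat x(b)=\sum_z(-1)^{b\cdot z}x(z)$ for $b\in\FF_2^m$.

\begin{Lemma}\label{lem:slots}
For every sufficiently large $m$ there are a set $\B\subseteq\FF_2^m\setminus\{0\}$ with $|\B|\ge(1-2m^{-2})2^m$, an integer $d$ with
\[
\tfrac m2-O(\sqrt m\log^{3/2}m)\le d\le\tfrac m2-\sqrt m,
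\]
and $\{0,1\}$-valued vectors $c_{a,v}$, for $a\in\B$ and $v\in[0:2^d]$, such that for all $b\in\B$,
\begin{equation}\label{eq:diag}
\hat c_{a,v}(b)=\begin{cases}2^{m-d-1}v,&b=a,\\0,&b\ne a.\end{cases}
\end{equation}
\end{Lemma}

\begin{proof}
Write $|a|$ for the Hamming weight. Let $h=\lceil\sqrt{m\ln m}\,\rceil$ and
\[
\B=\{a:\ m/2-h\le|a|\le m/2+h\}.
\]
Hoeffding's inequality gives the bound on $|\B|$.

Put $m'=\lceil m/2\rceil-h-1$, so that $m'<m/2-h$. Take a maximal binary linear code of length $m'$ whose nonzero weights all exceed $2h$, and let $d$ be its dimension. By maximality, every word of length $m'$ is within distance $2h$ of the code. Hence $2^d(m'+1)^{2h}\ge2^{m'}$, which gives $m'-2h\log m\le d\le m'$.

For $a\in\B$, place a copy $\Lambda_a$ of this code on $m'$ coordinates in the support of $a$. The subspace $V_a=\Lambda_a\cup(a+\Lambda_a)$ has dimension $d+1$, and
\begin{equation}\label{eq:private}
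V_a\cap\B=\{a\}.
\end{equation}
Indeed, every $u\in\Lambda_a$ has $|u|\le m'<m/2-h$. If $u\ne0$, then also $|a+u|=|a|-|u|<m/2-h$.

The subspace $V_a^\perp$ has $2^{d+1}$ cosets. The function $z\mapsto a\cdot z$ is constant on each, and vanishes on exactly $2^d$ of them. The transform of the indicator of a coset $z_0+V_a^\perp$ equals $(-1)^{b\cdot z_0}2^{m-d-1}$ for $b\in V_a$, and is zero elsewhere. Let $c_{a,v}$ be the indicator of a union of $v$ cosets on which $a\cdot z=0$. Then \eqref{eq:diag} follows from \eqref{eq:private}.
\end{proof}

Put $L=2^d$ and call the elements of $\B$ \emph{slots}. In a block of $2^m$ uses of the adder channel, let each source either send zeros or send one word $c_{a,v}$. In the latter case we say that it sends $v$ in slot $a$. By linearity, $Y_a=2^{d+1-m}\hat y(a)$ is exactly the sum of the integers sent in slot $a$, however many sources are active. We call this derived MAC the \emph{slotted channel}. It provides nearly one slot per channel use, and each slot accepts inputs of about $m/2$ bits. Its restriction is that a source may use only one slot per block.

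\subsection{Scheduling the Sources}
Let $(R,S)$ be centrally feasible. An \emph{assignment with team size $\tau$} specifies, for each $\J$ with $S_\J>0$,
\begin{itemize}
\item a partition $e_\J$ of $\J$ into members of $\P'$, and
\item for each $P\in e_\J$, a team of $\tau$ sources that all store $M_P$, where the teams of different parts of $\J$ are disjoint.
\end{itemize}
The \emph{load} of a source is the sum of $S_\J$ over those $\J$ for which it belongs to a team.

Team size one is always possible: choose one source for each message, and group the messages of $\J$ by their chosen source. Suppose further that every message is stored at $r$ sources, and that $|\J\cap\T_k|\le t$ for all $k$ whenever $S_\J>0$. Any $\I\subseteq\J$ then meets at least $r|\I|/t$ of the sets $\T_k$. By Hall's theorem, the singletons of $\J$ have disjoint teams of size $\lfloor r/t\rfloor$. In this case we can therefore take
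\begin{equation}\label{eq:team}
\tau=\max\{1,\lfloor r/t\rfloor\}\ge r/(2t).
\end{equation}

\begin{Theorem}[Inner Bound for the Adder Channel]\label{th:adder}
There are absolute constants $c$ and $\lambda_0$ with the following property. Consider the binary adder channel with any storage and side information, and let $(R,S)$ be centrally feasible.
\begin{enumerate}
\item[(i)] We have $R\in\C$.
\item[(ii)] If there is an assignment with team size $\tau$ in which every load is at most $\rho=2^{-\lambda}$, where $\lambda\ge\lambda_0$, then $\Gamma R\in\C$ for
\[
\Gamma=\Big(1-\frac{c\log^{3/2}\lambda}{\sqrt\lambda}\Big)\Big(\log\tau+\frac\lambda2\Big).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
In both parts we keep the decoding sets $\K_j$.

For (i), take an assignment with team size one, $\U=\FF_2$, and $S_{e_\J}=S_\J$. Each source sends the modulo two sum of those $U_{e_\J,P}$ for which it is the team. Then $Y\bmod2=\sum_\J U_{e_\J}$. With $\D_j=\{e_\J:S_\J>0,\ \J\not\subseteq\A_j\}$, the right side of \eqref{eq:g2} is at least one. So \eqref{eq:c1} and \eqref{eq:c2} imply \eqref{eq:g1} and \eqref{eq:g2}.

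For (ii), we apply Theorem~\ref{th:general} to the slotted channel with $m=\lfloor\lambda-2\log\lambda\rfloor$. This choice gives
\begin{equation}\label{eq:busy}
|\B|\lambda\rho\le1/\lambda.
\end{equation}
By Bertrand's postulate there is a prime $p$ with $\tau L/4<p\le\tau L/2$.

\emph{The schedule.} Fix an order on the pairs $(a,\J)$ with $a\in\B$ and $S_\J>0$. Declare each pair \emph{active} independently with probability $\lambda S_\J\le\lambda\rho\le1$, and let $Q$ be the set of active pairs. Each source \emph{joins} the first active pair $(a,\J)$ for which it belongs to a team of $\J$, if there is one.

Let $e(a,\J)$ be the set of parts $P\in e_\J$ at least half of whose team joins $(a,\J)$. It is either empty or a split composite, and it is empty for an inactive pair. It depends only on the activity of the pairs up to and including $(a,\J)$.

\emph{The inputs.} Let $\U$ have one $\FF_p$-coordinate for each pair $(a,\J)$. For $e=e(a,\J)$ and $P\in e$, regard the coordinate $U_{e,P}(a,\J)$ as an integer in $[0:p-1]$. The members of the team of $P$ who joined $(a,\J)$ split this integer, by a fixed rule, into one summand in $[0:L]$ each. This is possible because $p\le\tau L/2$. Each sends its summand in slot $a$, and all remaining sources are idle. Since the teams of $\J$ are disjoint, no source sends two summands. Thus
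\begin{equation}\label{eq:out}
Y_a\equiv\sum_{\J:\,e(a,\J)\ne\emptyset}U_{e(a,\J)}(a,\J)\pmod p.
\end{equation}
We take $\D_j=\{e\in\E:\J_e\not\subseteq\A_j\}$ and use the rates
\[
S'_e=\frac{\log p}{1+\lambda}\sum_{a,\J}\Pr\{e(a,\J)=e\}.
\]

\emph{Verification of \eqref{eq:g2}.} Fix $j$ and $\F\subseteq\D_j$. Let $N_a$ be the number of $\J$ with $e(a,\J)\in\F$, and let $\Sigma_a\in\FF_p$ be the sum of the corresponding terms of \eqref{eq:out}. The conditioning variables $Z=(U_{\D_j\setminus\F},Z_j)$ determine $Q$ and every $U_e$ with $e\notin\F$. So $\Sigma=(\Sigma_a)_{a\in\B}$ is a function of $(Y,Z)$, and also of $(U_\F,Z)$.

Each $e\in\F$ has a part not contained in $\A_j$, so $U_\F$ is uniform given $Z$. Different pairs use different coordinates of $\U$. Therefore, given $Z$, the $\Sigma_a$ with $N_a\ge1$ are independent and uniform, and
\begin{equation}\label{eq:mi}
I(U_\F;Y\mid Z)\ge H(\Sigma\mid Z)=\log p\sum_a\Pr\{N_a\ge1\}.
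\end{equation}

Condition on the event that $(a,\J)$ is the first pair counted by $N_a$. This event is independent of the activity of later pairs. A later pair $(a,\J')$ can be counted only if it is active and $\J'\not\subseteq\A_j$. By \eqref{eq:c2}, the expected number of such pairs is at most $\lambda$. Hence $\EE N_a\le(1+\lambda)\Pr\{N_a\ge1\}$. Together with \eqref{eq:mi}, this gives
\[
\sum_{e\in\F}S'_e=\frac{\log p}{1+\lambda}\sum_a\EE N_a\le I(U_\F;Y\mid Z).
\]

\emph{Verification of \eqref{eq:g1}.} Fix $\I\subseteq\K_j$, a set $\J\subseteq\K_j\cup\A_j$ with $S_\J>0$ that meets $\I$, and a part $P\in e_\J$ that meets $\I$. Condition on $(a,\J)$ being active. By the load bound and \eqref{eq:busy}, a member of the team of $P$ has joined an earlier pair with probability at most $1/\lambda$. By Markov's inequality, $P\in e(a,\J)$ with conditional probability at least $1-2/\lambda$.

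In that case $e=e(a,\J)$ belongs to $\D_j^*$ and $\J_e$ meets $\I$. Summing over $a$ and $\J$, and using \eqref{eq:c1}, we obtain
\[
\sum_{e\in\D_j^*:\,\J_e\cap\I\ne\emptyset}S'_e
\ge|\B|\,\frac{\lambda-2}{\lambda+1}\,(\log p)\,R(\I).
\]

One use of the slotted channel takes $2^m$ uses of the adder channel. Theorem~\ref{th:general} therefore gives $\Gamma'R\in\C$ with
\[
\Gamma'=(1-2m^{-2})\,\frac{\lambda-2}{\lambda+1}\,(\log\tau+d-2).
\]
Since $d=\lambda/2-O(\sqrt\lambda\log^{3/2}\lambda)$, part (ii) follows.
\end{proof}

The error term does not depend on $N$, $K$, $\tau$, or the sizes of the composite messages.

\subsection{A Matching Outer Bound}
The next result combines the acyclic set argument of \cite{bbjk} with a variance estimate that accounts for shared messages.

\begin{Theorem}[Outer Bound for the Adder Channel]\label{th:outer}
Consider the binary adder channel, and suppose that each message is stored at no more than $r$ sources. Let $\I$ be a nonempty acyclic set that meets $K_\I$ of the sets $\T_k$. Then every $R\in\C$ satisfies
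\[
R(\I)\le\tfrac12\log(6rK_\I).
\]
\end{Theorem}

\begin{proof}
Fix the messages outside $\I$ at values for which the error probability is at most its average. The decoders in $\I$, run in acyclic order, recover $M_\I$ from $Y^n$ alone. By Fano's inequality, $nR(\I)\le H(Y^n)+o(n)$.

Consider one channel use. The input $X_k$ is a function of the independent variables $M_i$, $i\in\T_k\cap\I$. Its Hoeffding decomposition \cite{es} is
\[
X_k-\EE X_k=\sum_{\emptyset\ne P\subseteq\T_k\cap\I}X_{k,P}.
\]
Components with different sets $P$ are orthogonal, whether or not they belong to the same source. Each $P$ occurs for at most $r$ sources. By the Cauchy--Schwarz inequality,
\[
\Var Y=\sum_P\EE\Big(\sum_kX_{k,P}\Big)^2\le r\sum_k\Var X_k\le\frac{rK_\I}4.
\]
An integer valued variable satisfies $H(Y)\le\frac12\log(2\pi\mathrm e(\Var Y+\frac1{12}))$ \cite[Ch.~8]{ct}. Since $rK_\I\ge1$ and $2\pi\mathrm e/3<6$, this is at most $\frac12\log(6rK_\I)$. Summing over the channel uses proves the claim.
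\end{proof}

\begin{Remark}
The factor $\Gamma$ is asymptotically best possible for every $\tau$. Take $N=2^\lambda$ messages without side information, and store each at $\tau$ sources of its own. The choice $R_i=S_{\{i\}}=1/N$ is centrally feasible, with loads $2^{-\lambda}$. By Theorem~\ref{th:outer}, $\gamma R\in\C$ forces $\gamma\le\log\tau+\lambda/2+\frac12\log6$.
\end{Remark}

\section{Examples and Insights}
We now work on the binary adder channel, and move from one small problem to large classes. Decoding a modulo two sum of two inputs already appears in \cite[Example~6]{sadeghi}. Our first example shows the benefit of computing two sums together.

\begin{Example}\label{ex:six}
Take six messages with separate storage. Let $\{1,2,3\}$ and $\{4,5,6\}$ be cliques, with no other side information. Consider a tuple satisfying \eqref{eq:old}. If only one clique has positive rates, the sum rate is at most $3$. Otherwise, apply \eqref{eq:old} to the receiver of largest rate in each clique and add the two inequalities. This gives $\frac43\sum_iR_i\le2H_4$, where $H_4\approx2.0306$. So the symmetric rate in $\R_0$ is at most $H_4/4<0.508$.

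Now represent $\FF_3$ by $\{-1,0,1\}$, and write each message as $u-v$ with $u,v\in\{0,1\}$. In three channel uses, a source in the first clique sends $(u,u,v)$ and a source in the second sends $(u,v,v)$. Then
\[
y_2-y_3=M_1+M_2+M_3,\quad y_1-y_2=M_4+M_5+M_6.
\]
These two split composites give every receiver the rate $\frac13\log3>0.528$.
\end{Example}

The next example concerns the effect of the storage pattern.

\begin{Example}\label{ex:copies}
The running example of \cite{sadeghi} has $\A_1=\{4\}$, $\A_2=\{3,4\}$, $\A_3=\{1,2\}$ and $\A_4=\{2,3\}$. Take $\nu$ disjoint copies of it. Store the $4\nu$ messages in any way such that each is at $r$ sources and all $K$ sources hold equally many.

In each copy put $S_{\{1,4\}}=S_{\{1,2,3,4\}}=R_i=1/(2\nu)$. This is centrally feasible with decoding sets $\{1\}$, $\{1,2\}$, $\{3,4\}$ and $\{1,4\}$. A source holds $4\nu r/K$ messages, so its load is at most $4r/K$. By \eqref{eq:team} we can take $\tau\ge r/8$. Messages $1$ and $2$ of all copies form an acyclic set of size $2\nu$. Theorems~\ref{th:adder} and~\ref{th:outer} now give
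\[
C_{\rm sym}=(1+o(1))\frac{\log(rK)}{4\nu}\qquad\text{as }K/r\to\infty.
\]
For $r=1$ this is asymptotically the gain $H_K$ obtained in \cite[Remark~1]{sadeghi} by striping. Here every message is stored whole, and the balanced placement is arbitrary.
\end{Example}

For general side information, let $\chi$ be the least number for which there are weights $z_\J\ge0$ on the cliques satisfying
\[
\sum_{\J\ni j}z_\J=1,\qquad\sum_{\J\not\subseteq\A_j}z_\J\le\chi\qquad\text{for all }j.
\]
This is the fractional local chromatic number used for index coding in \cite{sdl}. It lies between $\alpha$ and the clique cover number. In particular, $\chi=\alpha$ for perfect graphs.

\begin{Corollary}[Symmetric Capacity]\label{cor:sym}
On the binary adder channel, let each message be stored at exactly $r$ sources, and let each source store at most $t$ messages. Along any sequence of problems with $\alpha\to\infty$, $\chi/\alpha\to1$ and $t=\alpha^{o(1)}$,
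\[
C_{\rm sym}=(1+o(1))\frac{\log(r^2\alpha)}{2\alpha}.
\]
The parameters $N$, $K$ and $r$ may vary arbitrarily.
\end{Corollary}

\begin{proof}
Take $S_\J=z_\J/\chi$, $\K_j=\{j\}$ and $R_j=1/\chi$. This is centrally feasible, every load is at most $t/\chi$, and \eqref{eq:team} applies. Theorem~\ref{th:adder} gives
\[
C_{\rm sym}\ge\frac{1-o(1)}{2\chi}\log\frac{r^2\chi}{4t^3}.
\]
A largest acyclic set has $K_\I\le r\alpha$, so Theorem~\ref{th:outer} gives $\alpha C_{\rm sym}\le\frac12\log(6r^2\alpha)$.
\end{proof}

\begin{Example}\label{ex:cliques}
Take $\beta$ disjoint cliques of size $s=\lceil2\log\beta\rceil$, with no other side information and with separate storage. Under \eqref{eq:old}, the sum rate is at most $s$ if only one clique has positive rates, and at most $2H_N$ otherwise. For large $\beta$ we have $2H_N\le s$. So the symmetric rate in $\R_0$ is at most $1/\beta$.

The same bound holds in $\C_{\rm cent}$, since $\alpha=\beta$. Running even an optimal centralized code through a one-bit finite field adder therefore does no better. In contrast, Corollary~\ref{cor:sym} gives $C_{\rm sym}=(\frac12+o(1))(\log N)/\beta$.
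\end{Example}

Next we consider unequal rates.

\begin{Corollary}[Capacity Region]\label{cor:region}
Consider the binary adder channel with separate storage and a perfect side information graph on $N\ge4$ vertices. Let $\mathcal O$ be the set of $R\ge0$ with $R(\I)\le\frac12\log(6|\I|)$ for every nonempty independent set $\I$. Then, for an absolute constant $c'>0$,
\[
\frac{c'}{\log\log N}\,\mathcal O\subseteq\C\subseteq\mathcal O.
\]
\end{Corollary}

\begin{proof}
The second inclusion is Theorem~\ref{th:outer}. For the first we use the following property of perfect graphs \cite{chvatal}. If $x\ge0$ and $x(\I)\le1$ for every independent set, then $x$ is a convex combination of indicator vectors of cliques, the empty clique being allowed. Taking the coefficients as $S_\J$, with $\K_j=\{j\}$, makes $(x,S)$ centrally feasible. The load of source $k$ is $x_k$.

Enlarge $\lambda_0$ so that $\lambda_0\ge8$ and $\Gamma\ge\lambda/4$ for all $\lambda\ge\lambda_0$. Put $\lambda_u=2^u\lambda_0$, and let $v\ge0$ be the least integer with $\lambda_v\ge\log N$. Given $R\in\mathcal O$, place message $i$ in the first class $u\in[0:v]$ for which $R_i>2^{-\lambda_u}$. If there is none, place it in class $v+1$. Let $R^{(u)}$ agree with $R$ on class $u$ and vanish elsewhere.

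Let $\I$ be a nonempty independent set in class $u\le v$, and put $\theta=R(\I)$. Then $|\I|\le\theta2^{\lambda_u}$, so
\[
2\theta\le\log(6\theta)+\lambda_u\le\theta+2+\lambda_u.
\]
Hence $R(\I)\le2\lambda_u$. The same holds in class $v+1$, because $R(\I)\le\frac12\log(6N)$. The property above therefore applies to $R^{(u)}/(2\lambda_u)$ for every $u$.

For $u\ge1$ the loads are at most $2^{-\lambda_{u-1}}$. Theorem~\ref{th:adder}(ii) gives a factor of at least $\lambda_u/8$, so $R^{(u)}/16\in\C$. Theorem~\ref{th:adder}(i) gives $R^{(0)}/(2\lambda_0)\in\C$. Time sharing among the $v+2=O(\log\log N)$ classes finishes the proof.
\end{proof}

The improvement over $\R_0$ also holds for typical side information.

\begin{Corollary}[Almost All Problems]\label{cor:random}
Consider the binary adder channel with separate storage. Let each $i\ne j$ belong to $\A_j$ independently with probability $\frac12$. With probability tending to one as $N\to\infty$, every symmetric rate in $\R_0$ is $O((\log N)/N)$, whereas
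\[
C_{\rm sym}\ge(\tfrac12-o(1))\frac{\log^2N}{N}.
\]
\end{Corollary}

\begin{proof}
The pairs of receivers that know each other's messages form a random graph with edge probability $\frac14$. Apply Bollob\'as's theorem on the chromatic number \cite{bollobas} to its complement. With high probability, the messages can be partitioned into $\beta=(1+o(1))N/\log N$ cliques. Give each of these the rate $S_\J=1/\beta$. Theorem~\ref{th:adder}, with $\tau=1$ and $\lambda=\log\beta$, gives the lower bound.

For the upper bound let $g=\lceil17\ln N\rceil$. Fix $g$ receivers and $g$ messages. By Hoeffding's inequality, more than $\frac34g^2$ of their pairs $(j,i)$ satisfy $i\in\A_j$ with probability at most $\exp(-g^2/8)$. Since $N^{2g}\exp(-g^2/8)\to0$, with high probability this happens for no choice.

Let $R$ satisfy \eqref{eq:old}. If fewer than $g$ rates are positive, the sum rate is less than $g$. Otherwise choose $g$ receivers with positive rates. Fewer than $g$ messages are known to more than $\frac34g$ of them, and these messages have total rate at most $g$. Every other message is unknown to at least $g/4$ of the chosen receivers. Adding \eqref{eq:old} over these receivers bounds the total rate of the other messages by $4H_N$. Hence $\sum_iR_i\le g+4H_N=O(\log N)$ throughout $\R_0$.
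\end{proof}

\begin{Remark}
Theorem~\ref{th:adder}(ii) and Corollary~\ref{cor:sym} remain true if i.i.d.\ real noise of fixed variance $\sigma^2$ is added to the output, with constants depending on $\sigma$. The receivers round each $Y_a$ to an integer and reduce it modulo $p$. Since $a\ne0$, the noise in $Y_a$ has mean zero and variance $\sigma^22^{2d+2-m}$. By Chebyshev's inequality, rounding fails with probability at most $\eta=16\sigma^24^{-\sqrt m}$. By Fano's inequality, the lower bound on the mutual information in \eqref{eq:mi} holds with $(1-\eta)\log p-1$ in place of $\log p$. We make the same replacement in $S'_e$, and the rest of the proof is unchanged. The outer bound still applies, because the receivers of the noiseless channel could add the noise themselves.
\end{Remark}

\begin{Remark}
Some restriction on the load is needed for a growing gain. For instance, if one source holds the only copies of an acyclic set of size $\alpha$, then $C_{\rm sym}\le1/\alpha$. We do not know whether, with separate storage, every centralized code of small symmetric rate admits a logarithmic gain. We also do not know whether the factor $\log\log N$ in Corollary~\ref{cor:region} can be removed.
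\end{Remark}

\end{document}
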